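# Restarts of the Newton-Type Proximal Gradient Method Cover the Whole Pareto Front at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-objective descent method takes no weights, so its user cannot tell it which efficient solution to find. This paper asks whether the choice of initial points can replace the choice of weights. An affirmative answer is obtained for convex, possibly nonsmooth, problems with any number $m$ of objectives. The method is restarted from convex combinations of its own outputs, on subsets of the objectives. Restarts from midpoints alone approximate the whole Pareto front. An adaptive choice of initial points gives a certified polyhedral approximation of accuracy $\epsilon$ after $O(\epsilon^{-(m-1)/2})$ restarts. This order is optimal, and it holds for every descent method that reports its final multipliers, however that method selects its output. Without multipliers, $O(\epsilon^{-(m-1)})$ restarts give an $\epsilon$-dominating set, which is again optimal. For the Newton-type proximal gradient method on strongly convex problems, all but finitely many restarts require only one subproblem. Examples show that no subset of objectives can be omitted and that the classical largest-gap rule can fail.

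**AMS classification:** 90C25; 90C29; 49M15; 52A27

## 1. Introduction

Solving a multi-objective optimization problem usually means approximating its entire Pareto front. Scalarization methods do this by varying a weight or a reference point. Descent methods, such as the Newton method [8] and the proximal gradient method [18], have no such parameter. They decrease all objectives together and end at an efficient solution that is not known in advance.

Ansary [1] has developed a Newton-type proximal gradient method (MONPG) for convex composite problems, and Chen et al. [5] have proved its fast local convergence. In [1], runs of MONPG from random initial points are compared numerically with the weighted sum method with random weights. The construction of a well distributed front is left open there. Two routes are suggested: extending the initial point selection techniques of [2, 9] to composite problems, and combining MONPG with a genetic algorithm. This leads to the following question.

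*Can restarts of a descent method, from points built out of its own outputs, reach the whole Pareto front, and can they do so as economically as the best choice of weights?*

For scalarization methods the best possible rate is known. Adaptive polyhedral approximation reaches an error $O(k^{-2/(m-1)})$ after $k$ scalar problems (see [17] for $m=2$, and [3, 10, 11] in general). Inner and outer approximations are combined in the sandwich algorithms of [16, 17], and a Newton continuation over a grid of weights is analysed for smooth problems in [4]. All of these techniques need a solver that can be aimed at a chosen part of the front.

For descent methods less is known. The front descent methods of Lapucci et al. [12] explore the front by steps that decrease a subset of the objectives. All points of their iterate sets are shown to approach stationarity, but this does not imply that every efficient solution is approximated. To the best of our knowledge, no covering rate is available for restarts of a single-point descent method.

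In this paper, both parts of the question are answered affirmatively. The descent method is treated as a black box, which may return any nearly weak efficient point that is no worse than the initial point. We borrow the use of subsets of objectives from [12, 13], and the use of upper and lower bounds from sandwich algorithms. The difficulty is that a restart may spend all of its progress on an objective that hardly affects the current gap, and may do so forever. We overcome this by measuring the gap relative to a concave function that has infinite slope at the boundary of the simplex.

Section 2 contains the notation and recalls MONPG. Two initial point selection techniques are developed in Section 3, where the midpoint technique is shown to reach the whole front. The optimal rates of the adaptive technique are proved in Section 4. Section 5 shows by examples that the results are sharp.

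## 2. Preliminaries

Let $m\ge2$ and $\Lambda_m=\{1,\dots,m\}$. We study
$$(MOP):\quad \min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),$$
where every $F_j:\mathbb R^n\to\mathbb R$ is convex and bounded below. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $Co$ denotes the convex hull.

For a nonempty $J\subseteq\Lambda_m$, the problem of minimizing $F_J=(F_j)_{j\in J}$ is called $(MOP_J)$. A point $x$ is weak efficient for $(MOP_J)$ if no $w$ satisfies $F_J(w)<F_J(x)$. The set of efficient solutions of $(MOP)$ is denoted by $X^*$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$, and let $\Delta_J$ consist of its vectors that vanish outside $J$. For $\lambda\in\Delta$, put
$$F_\lambda=\lambda^TF,\qquad h(\lambda)=\inf_xF_\lambda(x).$$
The error of a finite set $S\subset\mathbb R^n$ is
$$E(S)=\sup_{\lambda\in\Delta}\Big(\min_{x\in S}F_\lambda(x)-h(\lambda)\Big).$$
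By the minimax theorem, $E(S)\le\epsilon$ holds if and only if
$$\text{for every }w\in\mathbb R^n\text{ there is }q\in Co\,F(S)\text{ with }q\le F(w)+\epsilon\mathbf 1.\tag{1}$$
Thus $E(S)$ is the Hausdorff distance, in the maximum norm, between $Co\,F(S)+\mathbb R^m_+$ and $F(\mathbb R^n)+\mathbb R^m_+$.

The following assumption is used only where it is mentioned.

**(A)** For each $j$, $F_j=f_j+g_j$, where $g_j:\mathbb R^n\to\mathbb R$ is convex and $f_j$ is twice continuously differentiable with $\sigma I\preceq\nabla^2f_j\preceq LI$, $\sigma>0$.

Under (A), $F_\lambda$ has a unique minimizer $x(\lambda)$, and
$$F_\lambda(x)-h(\lambda)\ge\frac\sigma2\|x-x(\lambda)\|^2.\tag{2}$$
In this case weak efficiency and efficiency coincide, and $X^*=\{x(\lambda):\lambda\in\Delta\}$. Hence $X^*$ contains the efficient solutions of every $(MOP_J)$. It is bounded, since each of its points satisfies $F_j(x)\le F_j(0)$ for some $j$.

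An iteration of MONPG for $(MOP_J)$ solves
$$P_J(x):\quad\min_d\ \max_{j\in J}\ \nabla f_j(x)^Td+\tfrac12d^T\nabla^2f_j(x)d+g_j(x+d)-g_j(x).$$
Let $d$ be the solution and $t$ the optimal value. The optimality conditions give $\mu\in\Delta_J$ and $\xi_j\in\partial g_j(x+d)$ with
$$\sum_{j\in J}\mu_j\big(\nabla f_j(x)+\nabla^2f_j(x)d+\xi_j\big)=0.\tag{3}$$
For fixed $r,\beta\in(0,1)$, the next iterate is $x+\alpha d$, where $\alpha$ is the largest of $1,r,r^2,\dots$ such that
$$F_j(x+\alpha d)\le F_j(x)+\beta\alpha t\qquad\text{for all }j\in J.\tag{4}$$

**Theorem 1** ([1, Theorems 3.2 and 4.1], [5, Theorem 4.2]). Suppose (A) holds. Then $t\le-\frac\sigma2\|d\|^2$. From any initial point $z$, the iterates of MONPG converge to an efficient solution $x$ of $(MOP_J)$ with $F_J(x)\le F_J(z)$.

## 3. Initial point selection techniques for the $(MOP)$

The first technique is of genetic type. Begin with a minimizer of each $F_j$ and label it $\{j\}$. For every two points $a,b$ of the population, with labels $I,J$, run the descent method for $(MOP_{I\cup J})$ from $(a+b)/2$. Add the limit to the population with label $I\cup J$, and repeat. No weights, multipliers or comparisons between members of the population are used.

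Let $S_J$ be the set of all points that ever receive the label $J$. The next theorem uses only the following two properties of these sets.

**Theorem 2.** Suppose $S_J$, $\emptyset\ne J\subseteq\Lambda_m$, are bounded sets, each $S_{\{j\}}$ is nonempty, and

(i) every point of $S_J$ is weak efficient for $(MOP_J)$;

(ii) for $a\in S_I$ and $b\in S_J$ there is $c\in S_{I\cup J}$ with $F_{I\cup J}(c)\le F_{I\cup J}\big(\frac{a+b}2\big)$.

Then for every $w\in\mathbb R^n$ there is $a\in\operatorname{cl}S_{\Lambda_m}$ with $F(a)\le F(w)$. In particular, under (A) the midpoint technique with MONPG gives $\operatorname{cl}S_{\Lambda_m}=X^*$.

**Proof:** By (ii), every $S_J$ is nonempty. Put
$$U_J=F_J(\operatorname{cl}S_J)+\mathbb R^J_+.$$
This is the closure of $F_J(S_J)+\mathbb R^J_+$. By (ii) and the convexity of $F$, the latter set contains the midpoint of any two of its points. Hence $U_J$ is closed and convex.

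Let $I\subseteq J$ and $a\in S_I$. Repeated use of (ii) gives points $c^i\in S_J$ with $F_J(c^{i+1})\le\frac12\big(F_J(a)+F_J(c^i)\big)$. Letting $i\to\infty$, we obtain
$$F_J(S_I)\subseteq U_J.\tag{5}$$

We prove by induction on $|J|$ that $F_J(w)\in U_J$ for all $w$. For $|J|=1$ this follows from (i). For $|J|>1$, define the continuous function
$$\varphi(\nu)=\min_{y\in U_J}\ \sum_{j\in J}\nu_j\big(y_j-F_j(w)\big),\qquad\nu\in\Delta_J.$$
Let its maximum $\gamma$ be attained at $\lambda$. By the separation theorem, $F_J(w)+\gamma\mathbf 1\in U_J$. So it suffices to show that $\gamma\le0$.

Suppose $\gamma>0$. If the support $I$ of $\lambda$ were a proper subset of $J$, then (5) and the induction hypothesis would give
$$\varphi(\lambda)\le\inf_{a\in S_I}F_\lambda(a)-F_\lambda(w)\le0.$$
Hence $\lambda_j>0$ for all $j\in J$. Choose $a\in\operatorname{cl}S_J$ with $F_J(a)\le F_J(w)+\gamma\mathbf 1$. Since $\varphi(\lambda)=\gamma$, we also have $F_\lambda(a)\ge F_\lambda(w)+\gamma$. These two inequalities force
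$$F_J(a)=F_J(w)+\gamma\mathbf 1>F_J(w).$$
By continuity, the points of $S_J$ near $a$ are not weak efficient for $(MOP_J)$. This contradicts (i), and the induction is complete.

Under (A), Theorem 1 gives (i), (ii) and $S_J\subseteq X^*$. If $w\in X^*$ and $F(a)\le F(w)$, then $a=w$ by strict convexity. Hence $X^*\subseteq\operatorname{cl}S_{\Lambda_m}$. The reverse inclusion holds because the set of weak efficient solutions is closed. ∎

Theorem 2 gives no rate, and it requires complete runs of the descent method. We next develop an adaptive technique that uses finite runs.

**Definition 1.** A *descent procedure* receives a point $z$, a nonempty $J\subseteq\Lambda_m$ and a tolerance $\tau>0$. It returns a point $x$ such that
$$F_J(x)\le F_J(z),\tag{6}$$
$$\max_{j\in J}\big(F_j(w)-F_j(x)\big)\ge-\tau\qquad\text{for all }w\in\mathbb R^n.\tag{7}$$
It is a procedure *with multipliers* if it also returns $\mu\in\Delta_J$ satisfying the stronger condition
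$$F_\mu(x)\le h(\mu)+\tau.\tag{8}$$

Nothing else is assumed about the choice of $x$ and $\mu$. It may be discontinuous in $z$, and it may depend on all earlier calls.

To obtain such a procedure from MONPG, use the multiplier in (3) to form
$$\rho=\sum_{j\in J}\mu_j\big(\nabla f_j(x+d)-\nabla f_j(x)-\nabla^2f_j(x)d\big).$$
*Stopped MONPG* starts at $z$ and returns $(x+d,\mu)$ at the first iteration in which $\alpha=1$ and $\|\rho\|^2\le2\sigma\tau$.

**Lemma 1.** Under (A), stopped MONPG is a descent procedure with multipliers. Further, let $B$ be compact and $c>0$. There is $\tau_0>0$ such that a call ends after one subproblem whenever $z\in B$, $\tau\le\tau_0$, and $F_\lambda(z)-h(\lambda)\le c\tau$ for some $\lambda\in\Delta_J$.

**Proof:** Condition (6) follows from (4). By (3), $\rho\in\partial F_\mu(x+d)$. Strong convexity gives $F_\mu(x+d)-h(\mu)\le\|\rho\|^2/(2\sigma)$, which proves (8).

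Put $\kappa=L/\sigma$. For $\alpha\in[0,1]$ and $j\in J$, convexity of $g_j$ and the bounds on $\nabla^2f_j$ give
$$F_j(x+\alpha d)-F_j(x)\le\alpha t+\frac\alpha2(L\alpha-\sigma)\|d\|^2.\tag{9}$$
For a compact set $B$, let $\omega(s)$ be the maximum of $\|\nabla^2f_j(x')-\nabla^2f_j(x)\|$ over $j\in\Lambda_m$, $x\in B$ and $\|x'-x\|\le s$. Then $\omega(s)\to0$ as $s\to0$. For $x\in B$, Taylor's formula and Theorem 1 give
$$F_j(x+d)-F_j(x)\le\Big(1-\frac{\omega(\|d\|)}\sigma\Big)t,\qquad\|\rho\|\le\omega(\|d\|)\|d\|.\tag{10}$$

By (9), every step length is at least $r/\kappa$. If a call never ended, then (4) would imply $t\to0$, and hence $d\to0$. The iterates stay in a compact level set. Applying (10) on this set shows that the stopping test is eventually satisfied, a contradiction.

For the last assertion, apply (9) at $x=z$ with $\alpha=1/\kappa$, and average with the weights $\lambda$. This gives $|t|\le\kappa c\tau$, so $\|d\|^2\le2\kappa c\tau/\sigma$. Choose $\tau_0$ so small that this bound implies
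$$\omega(\|d\|)\le\sigma\min\{1-\beta,(\kappa c)^{-1/2}\}.$$
Then (10) gives $\alpha=1$ and $\|\rho\|^2\le2\sigma\tau$. ∎

Now let $k>m$, and suppose that calls $i=1,\dots,k-1$ have been made with index sets $J_i$ and tolerances $\tau_i$, where $J_i=\{i\}$ for $i\le m$. Denote the outputs by $x^i$ and put $y^i=F(x^i)$. Define
$$H_i=\begin{cases}\{v\in\mathbb R^m:(\mu^i)^T(v-y^i)\ge-\tau_i\}&\text{with multipliers},\\[2pt]\{v\in\mathbb R^m:\max_{j\in J_i}(v_j-y^i_j)\ge-\tau_i\}&\text{without multipliers}.\end{cases}$$
The set $O_k=\bigcap_{i<k}H_i$ contains $F(\mathbb R^n)$. It is a finite union of polyhedra, and the first $m$ calls bound it from below. So both
$$\overline h_k(\lambda)=\min_{i<k}\lambda^Ty^i\qquad\text{and}\qquad\underline h_k(\lambda)=\min_{v\in O_k}\lambda^Tv$$
are minima of finitely many linear functions on $\Delta$, and $\underline h_k\le h\le\overline h_k$.

Set
$$\theta=\frac1{2(m+1)},\qquad W(\lambda)=\sum_{j=1}^m\lambda_j^\theta,\qquad\gamma_k=\max_{\lambda\in\Delta}\frac{\overline h_k(\lambda)-\underline h_k(\lambda)}{W(\lambda)}.\tag{11}$$
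The sequence $\gamma_k$ is nonincreasing. Since $1\le W\le m$ on $\Delta$,
$$E(\{x^1,\dots,x^{k-1}\})\le m\gamma_k.\tag{12}$$

Let $\lambda^k$ attain the maximum in (11), let $J_k$ be its support, and let $v^k\in O_k$ attain $\underline h_k(\lambda^k)$. For $j\in J_k$, put
$$b^k_j=\theta(\lambda^k_j)^{\theta-1}+(1-\theta)W(\lambda^k),$$
and put $b^k_j=0$ otherwise. Then
$$b_j^k\ge1\quad\text{and}\quad b^k_j\ge\theta(\lambda^k_j)^{\theta-1}\qquad\text{for }j\in J_k.\tag{13}$$
The following lemma provides the next initial point.

**Lemma 2.** There is a convex combination $p^k=\sum_{i<k}c_iy^i$, with at most $|J_k|$ nonzero coefficients, such that
$$p^k_j=v^k_j+\gamma_kb^k_j\qquad\text{for all }j\in J_k.\tag{14}$$
It satisfies
$$(\lambda^k)^Tp^k=\overline h_k(\lambda^k)=\underline h_k(\lambda^k)+\gamma_kW(\lambda^k),\tag{15}$$
$$\nu^Tp^k\ge\underline h_k(\nu)+\gamma_kW(\nu)\qquad\text{for all }\nu\in\Delta_{J_k}.\tag{16}$$

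**Proof:** We omit the index $k$. By concavity of $s\mapsto s^\theta$, we have $W(\nu)\le\nu^Tb$ for $\nu\in\Delta_J$, with equality at $\nu=\lambda$. Hence
$$\overline h(\nu)\le\underline h(\nu)+\gamma W(\nu)\le\nu^T(v+\gamma b)\qquad\text{for }\nu\in\Delta_J,\tag{17}$$
and both inequalities are equalities at $\nu=\lambda$.

By (17) and the minimax theorem, some convex combination $p$ of the $y^i$ satisfies $p_j\le v_j+\gamma b_j$ for all $j\in J$. On the other hand, $\lambda^Tp\ge\overline h(\lambda)=\lambda^T(v+\gamma b)$. Since $\lambda_j>0$ on $J$, (14) follows. Then (17) gives (15) and (16).

All $y^i$ with $c_i>0$ satisfy $\lambda^Ty^i=\overline h(\lambda)$. So their restrictions to $J$ lie in a hyperplane of $\mathbb R^J$, and Carathéodory's theorem reduces their number to at most $|J|$. ∎

**Note 1.** On each polytope on which $\overline h_k$ is linear, the function $\overline h_k-\underline h_k-\gamma_kW$ is convex. Hence the maximum in (11) is attained at a vertex of one of these polytopes. Thus $\gamma_k$, $\lambda^k$, $v^k$ and the coefficients $c_i$ are found by a finite polyhedral computation in the objective space, without any evaluation of $F$.

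## 4. Algorithm and convergence analysis

The adaptive technique is summarized below. The vector $\lambda^k$ serves only to select the initial point and the index set. It is never passed to the descent procedure.

**Algorithm 1** (Adaptive restart technique for the $(MOP)$).

*Step 1.* Choose $x^0\in\mathbb R^n$, $\bar\tau>0$ and $\epsilon>0$. For $i=1,\dots,m$, call the descent procedure with $(x^0,\{i\},\bar\tau)$ to obtain $x^i$. Set $k:=m+1$.

*Step 2.* Compute $\gamma_k$. If $m\gamma_k\le\epsilon$, return $S=\{x^1,\dots,x^{k-1}\}$.

*Step 3.* Find $J_k$ and the coefficients $c_i$ of Lemma 2. Put $z^k=\sum_{i<k}c_ix^i$ and $\tau_k=\min\{\bar\tau,\gamma_k/16\}$.

*Step 4.* Call the descent procedure with $(z^k,J_k,\tau_k)$ to obtain $x^k$. Increase $k$ by one and return to Step 2.

By convexity, $F(z^k)\le p^k$. Hence (6) gives
$$y^k_j\le p^k_j\qquad\text{for all }j\in J_k.\tag{18}$$

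The next lemma is the packing argument of Dudley [6], written in the coordinates of Minty [14]. We need the additional factor $\sqrt\eta$, which is gained when one weight is small. All cubes below have sides parallel to the axes.

**Lemma 3.** Let $\nu^1,\dots,\nu^N\in\Delta$, and let $a^1,\dots,a^N$ lie in a cube of side $R$ in $\mathbb R^m$. Suppose
$$(\nu^k-\nu^l)^T(a^l-a^k)\ge\delta>0\qquad\text{for all }k\ne l.$$
Suppose also that, for one fixed index $j$, we have $\nu^k_j\le\eta$ for all $k$, where $\delta/R\le\eta\le1$. Then
$$N\le\sqrt\eta\,(9mR/\delta)^{(m-1)/2}.$$

**Proof:** We may assume $j=1$. Put $\eta_1=\eta$ and $\eta_s=1$ for $1<s<m$. Define $\zeta^k\in\mathbb R^{m-1}$ by
$$\zeta^k_s=\sqrt{R/\eta_s}\,\nu^k_s-\sqrt{\eta_s/R}\,(a^k_s-a^k_m).$$
The $s$-th coordinates of these vectors lie in an interval of length $3\sqrt{R\eta_s}$. Using $(A+B)^2\ge4AB$ in each coordinate, together with $\mathbf 1^T(\nu^k-\nu^l)=0$, we get
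$$\|\zeta^k-\zeta^l\|^2\ge4(\nu^k-\nu^l)^T(a^l-a^k)\ge4\delta.$$
So a cube of side $2\sqrt{\delta/m}$ in $\mathbb R^{m-1}$ contains at most one $\zeta^k$. Since $mR\eta_s/\delta\ge1$,
$$N\le\prod_{s<m}\Big(1+\tfrac32\sqrt{mR\eta_s/\delta}\Big)\le\prod_{s<m}3\sqrt{mR\eta_s/\delta}.\qquad∎$$

We now prove the main result. It requires neither smoothness nor strong convexity.

**Theorem 3.** Let Algorithm 1 be run with any descent procedure. Suppose the vectors $y^k$ lie in a cube of side $R\ge\max\{\epsilon,\bar\tau\}$. Then the algorithm terminates with $E(S)\le\epsilon$. Moreover, the following hold with an absolute constant $C$.

(a) With multipliers, the number of calls is at most $(Cm^3R/\epsilon)^{(m-1)/2}$.

(b) Without multipliers, the number of calls is at most $(Cm^3R/\epsilon)^{m-1}$.

(c) In either case, at most $(5R/\epsilon)^{m-1}$ further calls from points of $Co\,S$ give a $2\epsilon$-dominating set $T$ of outputs. That is, for every $w\in\mathbb R^n$ some $x\in T$ satisfies $F(x)\le F(w)+2\epsilon\mathbf 1$.

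**Proof:** The bound on $E(S)$ at termination is (12). The points $p^k$ lie in the same cube as the $y^k$. Since $\underline h_{m+1}(\lambda)=\sum_j\lambda_jy^j_j-\bar\tau$, we have $\gamma_{m+1}\le R+\bar\tau\le2R$.

Fix $\Gamma\in\{2R,R,R/2,\dots\}$. We count the calls in Step 4 with $\Gamma/2<\gamma_k\le\Gamma$ and with $J_k$ equal to a fixed set $J$. Such a call is said to be *short* if
$$p^k_j-y^k_j\le\tfrac12\gamma_kb^k_j\qquad\text{for all }j\in J,$$
and *long* otherwise.

*Short calls.* Let $k<l$ be short calls. From (13) and (14),
$$y^l_j\ge v^l_j+\Gamma/4\qquad\text{for all }j\in J.\tag{19}$$
We also have $v^l\in O_l\subseteq H_k$, $y^k\in F(\mathbb R^n)\subseteq H_l$ and $\tau_k,\tau_l\le\Gamma/16$.

With multipliers, these facts give
$$(\mu^k)^T(y^l-y^k)\ge\frac\Gamma4-\frac\Gamma{16},\qquad(\mu^l)^T(y^k-y^l)\ge-\frac\Gamma{16}.$$
Adding them, we get $(\mu^k-\mu^l)^T(y^l-y^k)\ge\Gamma/8$. By Lemma 3 with $\eta=1$, the number of short calls is at most
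$$(72mR/\Gamma)^{(m-1)/2}.\tag{20}$$

Without multipliers, the same facts show that some coordinate of $y^l-y^k$ is at least $3\Gamma/16$ and some coordinate is at most $\Gamma/16$. Put $\pi(y)=(y_s-y_m)_{s<m}$. Then $\|\pi(y^l)-\pi(y^k)\|_\infty\ge\Gamma/16$. The vectors $\pi(y^k)$ lie in a cube of side $2R$. So the number of short calls is at most
$$(1+32R/\Gamma)^{m-1}\le(34R/\Gamma)^{m-1}.\tag{21}$$

*Long calls.* To each long call $k$, assign an index $j\in J$ with $p^k_j-y^k_j>\frac12\gamma_kb^k_j$. Assign also the number $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta/2<\lambda^k_j\le\eta$. Consider a nonempty class of long calls with the same $j$ and $\eta$, and put
$$\delta=\theta\Gamma\eta^\theta/16.$$
By (13), every call of this class satisfies
$$R\ge p^k_j-y^k_j>\frac\Gamma4\theta\eta^{\theta-1}=\frac{4\delta}\eta.\tag{22}$$
In particular, $\delta/R\le\eta$.

Let $k<l$ belong to this class. By (15), $(\lambda^l)^Tp^l=\overline h_l(\lambda^l)\le(\lambda^l)^Ty^k$. Since $\lambda^l\in\Delta_J$, (18) and (22) give
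$$(\lambda^l)^T(p^k-p^l)\ge(\lambda^l)^T(p^k-y^k)\ge\lambda^l_j(p^k_j-y^k_j)\ge2\delta.\tag{23}$$
Next apply (16) at call $l$ with $\nu=\lambda^k$. Using $\underline h_l\ge\underline h_k$ and (15), we obtain
$$(\lambda^k)^Tp^l\ge\underline h_k(\lambda^k)+\gamma_lW(\lambda^k)\ge(\lambda^k)^Tp^k-m(\gamma_k-\gamma_l).\tag{24}$$
From (23) and (24),
$$(\lambda^k-\lambda^l)^T(p^l-p^k)\ge2\delta-m(\gamma_k-\gamma_l).$$

Divide $(\Gamma/2,\Gamma]$ into at most $m\Gamma/\delta$ intervals of length at most $\delta/m$. Lemma 3 applies to the pairs $(\lambda^k,p^k)$ whose values $\gamma_k$ lie in one such interval. Hence the size of the class is at most
$$\frac{m\Gamma}\delta\sqrt\eta\Big(\frac{9mR}\delta\Big)^{\frac{m-1}2}=\frac{16m}\theta\Big(\frac{144mR}{\theta\Gamma}\Big)^{\frac{m-1}2}\eta^{\frac{1-\theta(m+1)}2}.$$
By the choice of $\theta$, the exponent of $\eta$ is $1/4$. Also $1/\theta\le3m$ and $\sum_{i\ge0}2^{-i/4}<7$. Summing over $\eta$ and $j$, the number of long calls is at most
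$$336\,m^3\,(432\,m^2R/\Gamma)^{(m-1)/2}.\tag{25}$$

*Total number of calls.* There are fewer than $2^m$ sets $J$. Step 4 is executed only if $\gamma_k>\epsilon/m$, so only values $\Gamma>\epsilon/m$ occur. The sum of each of (20), (21) and (25) over these values is a geometric sum. It is at most four times the value of the same expression at $\Gamma=\epsilon/m$.

Including the $m$ calls of Step 1, the number of calls with multipliers is therefore at most
$$m+4\cdot337\cdot2^mm^3\,(432\,m^3R/\epsilon)^{(m-1)/2}.$$
Without multipliers, the term $4\cdot2^m(34mR/\epsilon)^{m-1}$ has to be added. Since $R/\epsilon\ge1$ and $(2^mm^3)^{2/(m-1)}$ is bounded for $m\ge2$, both (a) and (b) follow.

*Proof of (c).* Cover $\pi(Co\,F(S))$ by at most $(1+4R/\epsilon)^{m-1}\le(5R/\epsilon)^{m-1}$ cubes of side $\epsilon/2$. For each cube, choose a nondominated point $q=\sum c_iy^i$ of $Co\,F(S)$ with $\pi(q)$ in that cube, if there is one. Call the procedure with $(\sum c_ix^i,\Lambda_m,\bar\tau)$, and let $T$ be the set of outputs. The output $x$ associated with $q$ satisfies $F(x)\le q$.

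Given $w$, by (1) and compactness there is a nondominated $q'\in Co\,F(S)$ with $q'\le F(w)+\epsilon\mathbf 1$. Let $q$ be the point chosen for a cube containing $\pi(q')$. Any two coordinates of $q-q'$ differ by at most $\epsilon$. At least one of them is nonpositive, because $q$ is nondominated. Hence $q\le q'+\epsilon\mathbf 1\le F(w)+2\epsilon\mathbf 1$. ∎

For MONPG the bound on the number of calls also bounds the total number of Newton subproblems, up to an additive constant.

**Theorem 4.** Suppose (A) holds, and Algorithm 1 uses stopped MONPG with ties broken by a fixed rule. Let $R\ge\bar\tau$ bound the oscillation of every $F_j$ on
$$B_0=\{x:\operatorname{dist}(x,X^*)\le\sqrt{2\bar\tau/\sigma}\}.$$
Then there is $N_0$, independent of $\epsilon$, such that for every $\epsilon\in(0,R]$ the algorithm solves at most
$$(Cm^3R/\epsilon)^{(m-1)/2}+N_0$$
subproblems $P_J(x)$ in total, and returns $S$ with $E(S)\le\epsilon$.

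Further, let $S'$ consist of the points of $S$ that minimize some $F_\lambda$ over $S$. Then the Hausdorff distance between $S'$ and $X^*$ is at most $\sqrt{2\epsilon/\sigma}$.

**Proof:** By (2) and (8), every output lies in the compact set $B_0$. So Theorem 3(a) applies.

The number $\epsilon$ enters only the stopping test. Hence the runs for different $\epsilon$ are initial segments of one sequence of calls. If this sequence is infinite, then $\gamma_k\to0$ by Theorem 3, and $\tau_k=\gamma_k/16$ for all large $k$. For these $k$, (15) gives
$$F_{\lambda^k}(z^k)-h(\lambda^k)\le(\lambda^k)^Tp^k-\underline h_k(\lambda^k)\le m\gamma_k=16m\tau_k.$$
Apply Lemma 1 with $B=Co\,B_0$ and $c=16m$. It shows that all but finitely many calls solve exactly one subproblem. Let $N_0$ be the total number of subproblems in the exceptional calls, or in all calls if the sequence is finite. This proves the first assertion.

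If $x$ minimizes $F_\lambda$ over $S$, then (2) gives $\|x-x(\lambda)\|^2\le2\epsilon/\sigma$. Every point of $S'$ and every point of $X^*$ occurs in such a pair. This proves the second assertion. ∎

**Note 2.** Theorem 4 shows that $k$ Newton subproblems approximate the whole efficient set within Hausdorff distance $O(k^{-1/(m-1)})$. No regularity of the Pareto front, strict complementarity or uniqueness of multipliers is assumed. The leading term of the count depends on the problem only through $m$ and $R$.

## 5. Examples

**Example 1 (the orders are optimal).** Let $F_j(x)=\|x-e_j\|^2$ on $\mathbb R^m$, where $e_j$ is the $j$-th unit vector. Then $X^*=\Delta$ and $F_\lambda(x)-h(\lambda)=\|x-\lambda\|^2$. If $E(S)\le\epsilon$, the balls of radius $\sqrt\epsilon$ around $S$ cover $\Delta$. Comparing volumes gives $|S|\ge c_m\epsilon^{-(m-1)/2}$ for some $c_m>0$. So no method, with or without weights, improves the order in Theorem 3(a) or the Hausdorff rate for $k$ points in Note 2.

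Next let $\lambda\in\Delta$ have all coordinates at least $1/(2m)$, and suppose $F(x)\le F(\lambda)+2\epsilon\mathbf 1$. Since $\lambda^T(F(x)-F(\lambda))\ge0$, we get $\|F(x)-F(\lambda)\|_\infty\le4m\epsilon$. Because $F_s(x)-F_m(x)=2(x_m-x_s)$, the point $x$ determines $\lambda$ up to an error $O(\epsilon)$. Hence every $2\epsilon$-dominating set has at least $c'_m\epsilon^{-(m-1)}$ points. Thus parts (b) and (c) of Theorem 3 together have the optimal order for this task.

**Example 2 (the largest-gap rule fails).** Taking $\theta=1$ in Algorithm 1 gives $W\equiv1$, which is the usual rule of refining where the gap is largest. Let $F_j(x)=|x_j|$ on $\mathbb R^3$. Consider the procedure that sets the coordinate $j=\max J$ to zero and returns $\mu=e_j$. It satisfies Definition 1 for every $\tau$.

Take $x^0=\mathbf 1$, $\bar\tau=1/32$ and $\epsilon<1/2$. The first outputs are $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. Suppose that all outputs after the first two have the form $(a,a,0)$ with $a>1/2$, and consider the smallest such $a$. As long as $\gamma_k>1/2$, every tolerance equals $\bar\tau$, so $\underline h_k\equiv-\bar\tau$. Also
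$$\overline h_k(\lambda)=\min\{1-\lambda_1,\ 1-\lambda_2,\ a(\lambda_1+\lambda_2)\}.$$
The unique maximizer is $\lambda^k=(1,1,2a-1)/(2a+1)$, and the maximum is $a'=2a/(2a+1)\in(\frac12,a)$.

Hence $J_k=\Lambda_3$ and $z^k=a'\mathbf 1$, and the next output is $(a',a',0)$. By induction this continues forever. The weight $(\frac12,\frac12,0)$ shows that the error never falls below $1/2$. So Theorem 3 is false for the largest-gap rule.

**Example 3 (every subset of objectives is needed).** Fix $J\subseteq\Lambda_m$ with $q=|J|\ge2$, say $J=\{1,\dots,q\}$. On $\mathbb R^q$ define
$$G(x)=\|x\|^2-8q^2\,\mathbf 1^Tx,\qquad F_j(x)=\begin{cases}(x_j-1)^2+2\sum_{i\ne j}x_i^2,&j\in J,\\G(x),&j\notin J.\end{cases}$$
For $\lambda\in\Delta_J$ we have $x_i(\lambda)=\lambda_i/(2-\lambda_i)$, so $\|x(\lambda)\|\le1$. Let $\hat x\in X^*$ correspond to equal weights on $J$. Then $\mathbf 1^T\hat x=q/(2q-1)$. If $\lambda$ is supported on a proper subset of $J$, Jensen's inequality gives
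$$\mathbf 1^Tx(\lambda)\ge\frac{q-1}{2q-3}>\mathbf 1^T\hat x+\frac1{4q^2}.$$
Therefore the closed convex set $D=\{x:G(x)\le G(\hat x)-1\}$ contains the efficient solutions of $(MOP_I)$ for all $I\subsetneq J$. It also contains the minimizer of $G$.

Consider a complete run of MONPG from a point of $D$ with an index set $I\ne J$. If $I\subsetneq J$, its limit lies in $D$ by the above. Otherwise $G$ is one of the objectives being decreased, and the limit again lies in $D$.

So, starting from the individual minimizers, complete runs from convex combinations of earlier outputs never approach $\hat x$ unless the set $J$ itself is used. For $m=3$ and $q=2$, this reflects the known fact that individual minimizers do not determine the nadir point [7].

**Example 4 (random multi-start).** Consider the smooth part of the test problem Jin1 used in [1]:
$$F_1(x)=\tfrac1n\|x\|^2,\qquad F_2(x)=\tfrac1n\|x-2\cdot\mathbf 1\|^2.$$
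Write $z=s\mathbf 1+w$ with $\mathbf 1^Tw=0$. Then $F(z)=(s^2,(s-2)^2)+\frac1n\|w\|^2\mathbf 1$. The quadratic models are exact, so MONPG moves from $z$ to $s'\mathbf 1$ in one step, where $s'$ is the projection of $s$ onto $[0,2]$.

If $z$ is uniform in $[-5,5]^n$, Hoeffding's inequality gives $\Pr(s\ge1)\le e^{-n/50}$. For $\lambda=(\frac14,\frac34)$ we have $F_\lambda(s'\mathbf 1)-h(\lambda)=(s'-\frac32)^2$. Hence $N$ random starts leave an error of at least $1/4$ with probability at least $1-Ne^{-n/50}$, even if both individual minimizers are added. Similar effects for random search are studied in [15]. In contrast, Algorithm 1 needs $O(\epsilon^{-1/2})$ subproblems on this problem, uniformly in $n$.

## 6. Conclusion

We have shown that, for convex problems, the choice of initial points and subsets of objectives can replace the choice of weights. Midpoint restarts reach the whole Pareto front, and adaptive restarts approximate it at the optimal rate for any descent procedure with multipliers. For MONPG this gives an initial point selection technique for composite problems, as asked for in [1], at an asymptotic cost of one subproblem per point.

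The constants in Theorem 3 are large and have not been optimized. The bounds do not include the polyhedral computations of Note 1, which become expensive when $m$ is large, and no numerical comparison is made here. It remains open whether the order in Theorem 3(a) can be attained without multipliers.

## References

1. M. A. T. Ansary, A Newton-type proximal gradient method for nonlinear multi-objective optimization problems, *Optim. Methods Softw.* 38 (2023), 570–590.
2. M. A. T. Ansary and G. Panda, A globally convergent SQCQP method for multiobjective optimization problems, *SIAM J. Optim.* 31 (2021), 91–113.
3. Ç. Ararat, F. Ulus and M. Umer, Convergence analysis of a norm minimization-based convex vector optimization algorithm, arXiv:2302.08723.
4. E. Bergou, Y. Diouane and V. Kungurtsev, Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure, arXiv:2004.02979.
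5. J. Chen, X. Jiang, L. Tang and X. Yang, On the convergence of Newton-type proximal gradient method for multiobjective optimization problems, arXiv:2308.10140.
6. R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974), 227–236.
7. M. Ehrgott and D. Tenfelde-Podehl, Computation of ideal and Nadir values and implications for their use in MCDM methods, *European J. Oper. Res.* 151 (2003), 119–139.
8. J. Fliege, L. M. Graña Drummond and B. F. Svaiter, Newton's method for multiobjective optimization, *SIAM J. Optim.* 20 (2009), 602–626.
9. J. Fliege and A. I. F. Vaz, A method for constrained multiobjective optimization based on SQP techniques, *SIAM J. Optim.* 26 (2016), 2091–2119.
10. G. K. Kamenev, A class of adaptive algorithms for approximating convex bodies by polyhedra, *Comput. Math. Math. Phys.* 32 (1992), 114–127.
11. K. Klamroth and J. Tind, Constrained optimization using multiple objective programming, *J. Global Optim.* 37 (2007), 325–355.
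12. M. Lapucci, P. Mansueto and D. Pucci, Effective front-descent algorithms with convergence guarantees, arXiv:2405.08450.
13. A. Lovison and F. Pecci, Hierarchical stratification of Pareto sets, arXiv:1407.1755.
14. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.
15. B. Polyak and P. Shcherbakov, Why does Monte Carlo fail to work properly in high-dimensional optimization problems?, arXiv:1603.00311.
16. G. Rennen, E. R. van Dam and D. den Hertog, Enhancement of sandwich algorithms for approximating higher-dimensional convex Pareto sets, *INFORMS J. Comput.* 23 (2011), 493–517.
17. G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, *Computing* 48 (1992), 337–361.
18. H. Tanabe, E. H. Fukuda and N. Yamashita, Proximal gradient methods for multiobjective optimization and their applications, *Comput. Optim. Appl.* 72 (2019), 339–361.
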